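# Values, Density Ratios, or More Weights: What Off-Policy Reward Rate Estimation Must Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the reward rate of a policy from off-policy transitions. The reward rate is one number, yet existing model-free methods obtain it by learning a whole function, either the differential value function or the density ratio. We ask whether this can be avoided. We study arbitrary, possibly nonlinear, rules that update their weights from one transition at a time and compute the reward rate of the TD fixed point with $K$ features. In the tabular case, this is the true reward rate. We prove that a rule with fewer than $2K$ weights learns exactly one of the two functions. More generally, we find the exact number of weights needed to leave $i$ dimensions of each function undetermined. For $i\le K/2$ it is $(i+1)(K+1-i)$, which a new convergent algorithm attains. Leaving all $K$ dimensions of each undetermined takes $(K+1)(K+2)/2$ weights if $K$ is even and is impossible if $K$ is odd. These results follow from a sharp inequality for linear spaces of singular matrices.

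## 1. Introduction

The basic measure of a policy in an average-reward Markov Decision Process (MDP) is its *reward rate*. With on-policy data, one weight is enough to estimate it, namely a running average of the rewards. With off-policy data that average is biased, and something more has to be learned.

Two families of model-free methods are known. *Density-ratio-based* methods learn the ratio of the stationary distribution of the target policy to the sampling distribution, and then reweight the rewards (Liu et al., 2018; Zhang et al., 2020). *Value-based* methods learn the differential value function, and then correct each reward by a difference of values (Wan et al., 2021; Blaser et al., 2026). Zhang et al. (2021) asked whether the density ratio is indispensable under linear function approximation, and their algorithms Diff-GQ1 and Diff-GQ2 showed that it is not. This raises a further question. Is there a third family, which learns neither function?

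In this paper, we answer the question for all time-invariant rules that process one transition per update. The weights of such a rule need not have any prescribed meaning. We therefore say that the rule learns a quantity if its equilibrium weights determine that quantity. With $K$ features, *every rule with fewer than $2K$ weights learns either the value function or the density ratio*. The conclusion weakens only slowly as weights are added. If $K\ge c(c+1)$, a rule with $c$ weight vectors of length $K+1$ learns all but $c-1$ dimensions of one of the two functions. To miss a constant fraction of both, a rule needs order $K^2$ weights, as many as a linear model of the environment.

A third family does exist at this price. We propose a convergent algorithm that uses reweighting for some features and values for the others. Together with a second construction based on skew-symmetric matrices, it shows that *our lower bound is exact for every number of undetermined dimensions*.

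## 2. Background

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and $e_1$ is the first coordinate vector. A matrix is Hurwitz if its eigenvalues have negative real parts.

We work with the Markov chain induced by the target policy $\pi$ on a finite set $\mathcal S$, whose elements may be state-action pairs. Rewards are random and lie in a finite set $\mathcal R\subset\mathbb R$ with at least two elements. The agent observes i.i.d. samples $Z_k\doteq(S_k,R_k,S_k')$. An *instance* is a strictly positive distribution $\theta$ of $Z_k$ on $\mathcal S\times\mathcal R\times\mathcal S$. It determines the sampling distribution $d_\mu$ of $S_k$, the transition matrix $P_\pi$, the stationary distribution $d_\pi$, the reward rate $r_\pi$, and the differential value function $q_\pi$.

We fix features $x:\mathcal S\to\mathbb R^K$ with $K\ge2$. Let $y(s)\doteq[1,x(s)^\top]^\top$, $x_k\doteq x(S_k)$, $y_k\doteq y(S_k)$, and $\Delta_k\doteq x(S_k')-x(S_k)$. As in Zhang et al. (2021), define
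$$A\doteq\mathbb E\big[y_k[-1,\Delta_k^\top]\big],\qquad b\doteq\mathbb E[y_kR_k].$$
The following two assumptions hold throughout.

**Assumption 2.1.** The vectors $y(s)$, $s\in\mathcal S$, span $\mathbb R^{K+1}$.

**Assumption 2.2.** The instances of interest form a nonempty open subset $\Theta$ of the probability simplex, and $A$ is invertible on $\Theta$.

The set $\Theta$ can be a tiny neighborhood of an on-policy instance. Our lower bounds therefore do not rely on poor coverage or on instability.

Value-based methods solve for the *TD fixed point*
$$[r_{\rm TD}(\theta),\,w(\theta)^\top]^\top\doteq-A^{-1}b. \tag{1}$$
Linear density-ratio-based methods seek a ratio $y(s)^\top\tau$ with $\mathbb E[y_k^\top\tau]=1$ and $\mathbb E[(y_k^\top\tau)\Delta_k]=0$, that is,
$$\tau(\theta)\doteq-A^{-\top}e_1. \tag{2}$$
Their estimate $\mathbb E[(y_k^\top\tau)R_k]=\tau^\top b$ also equals $r_{\rm TD}$. Uehara et al. (2020) observed the corresponding identity for discounted problems.

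In the tabular case, $K=|\mathcal S|-1$, there is no approximation. Then $r_{\rm TD}=r_\pi$, $x^\top w$ equals $q_\pi$ up to a constant, and $y^\top\tau=d_\pi/d_\mu$.

Our convergence results use the usual stepsizes.

**Assumption 2.3.** The stepsizes $\alpha_k>0$ are deterministic, $\sum_k\alpha_k=\infty$, and $\sum_k\alpha_k^2<\infty$.

## 3. What a Rule Learns

A *rule with $N$ weights* is a pair of functions $(f,g)$. It updates $\kappa_k\in\mathbb R^N$ by
$$\kappa_{k+1}\doteq\kappa_k+\alpha_kf(\kappa_k,Z_k) \tag{3}$$
and reports $g(\kappa_k)\in\mathbb R$. Neither function has to be linear or continuous, and both may depend on the features and on $\Theta$.

We call $\kappa$ an *equilibrium at $\theta$* if $\mathbb E_\theta[f(\kappa,Z_k)]=0$. Giving different weights different stepsizes does not change the equilibria. The instances compatible with $\kappa$ are
$$E_\kappa\doteq\{\theta\in\Theta:\mathbb E_\theta[f(\kappa,Z_k)]=0\}.$$
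An equilibrium $\kappa$ is *correct* if $g(\kappa)=r_{\rm TD}(\theta)$ for all $\theta$ in some nonempty relatively open subset of $E_\kappa$.

This is a mild requirement. It holds if the rule reports $r_{\rm TD}$ at all of its equilibria. If $f$ is continuously differentiable in $\kappa$ and the rule reports $r_{\rm TD}$ at every equilibrium with a Hurwitz Jacobian, then those equilibria are correct, because being Hurwitz is an open condition.

We measure what $\kappa$ leaves undetermined by two numbers in $\{0,\dots,K\}$:

- $m_w(\kappa)$ is the largest rank of the derivative of $\theta\mapsto w(\theta)$ along $E_\kappa$.
- $m_\tau(\kappa)$ is the largest rank of the derivative of $\theta\mapsto\tau(\theta)/\|\tau(\theta)\|$ along $E_\kappa$.

These are the dimensions of the sets of value functions and of density ratios compatible with $\kappa$. Values are counted up to an additive constant and ratios up to a multiplicative one.

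For example, unregularized Diff-GQ1 has $m_w=0$, and a method whose weights include $\tau$ has $m_\tau=0$. A least-squares method, which averages all entries of $A$ and $b$, has $m_w=m_\tau=0$. A third family would need both numbers to be positive.

## 4. The Cost of Learning Neither Function

For integers $m,m'\le K$ with $m+m'\ge K$, let
$$\Psi(m,m')\doteq K+1+mm'-\binom{m+m'-K}{2}.$$
For $0\le i\le K$, let
$$N_K(i)\doteq\begin{cases}
\Psi(i,K-i)=(i+1)(K+1-i), & i\le K/2,\\
\Psi(i,i), & i>K/2,\ K\text{ even},\\
\Psi(i,i+1), & K/2<i<K,\ K\text{ odd},\\
\infty, & i=K,\ K\text{ odd}.
\end{cases}$$
In particular, $N_K(0)=K+1$ and $N_K(1)=2K$. For even $K$, $N_K(K)=(K+1)(K+2)/2$.

**Theorem 1.** *If a rule with $N$ weights has a correct equilibrium $\kappa$ with $m_w(\kappa)\ge i$ and $m_\tau(\kappa)\ge i$, then $N\ge N_K(i)$.*

Section A.1 contains the full proof.

*Proof.* (Sketch) For $\rho\in\mathbb R$, consider the square matrix
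$$M_\rho(\theta)\doteq\mathbb E_\theta\big[y_k[R_k-\rho,\Delta_k^\top]\big]. \tag{4}$$
It is singular exactly when $\rho=r_{\rm TD}(\theta)$. In that case its right kernel gives $w$ and its left kernel gives $\tau$.

However nonlinear $f$ is in $\kappa$, the equilibrium condition consists of $N$ equations that are linear in $\theta$. A correct equilibrium therefore yields a linear space of singular matrices of codimension at most $N$. The numbers $m_w$ and $m_\tau$ describe how freely the two kernels move within this space. We expand the singularity condition to third order around a generic matrix of the space and count the linear constraints that this motion forces. The count involves the rank of a skew-symmetric matrix, which explains the dependence on parity. ∎

For rules with few weights, the information learned is linear.

**Corollary 1.** *Let $1\le i\le K/2$ and $N<(i+1)(K+1-i)$. At every correct equilibrium $\kappa$, either the vectors $\{w(\theta):\theta\in E_\kappa\}$ lie in an affine subspace of dimension at most $i-1$, or the vectors $\{\tau(\theta):\theta\in E_\kappa\}$ lie in a linear subspace of dimension at most $i$.*

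The proof is in Section A.2. If $N\le c(K+1)$ and $K\ge c(c+1)$, the corollary applies with $i=c$, which gives the claim in Section 1.

**Two Families Below $2K$ Weights.** We call $\kappa$ *value-based* if $w$ is constant on $E_\kappa$, and *ratio-based* if the line spanned by $\tau$ is constant on $E_\kappa$.

**Theorem 2.** *Let $N<2K$. Every correct equilibrium is value-based or ratio-based, and none is both. Suppose further that $f$ is continuous in $\kappa$, that $\Theta$ is connected, and that $\kappa(\theta)$ is a correct equilibrium at $\theta$ depending continuously on $\theta$. Then all the $\kappa(\theta)$ have the same type.*

The proof is in Section A.3. Under these conditions, one fixed function of the weights returns the value function on every instance, or one returns the density ratio, up to scale, on every instance. In the tabular case, this applies to rules that compute $r_\pi$ with fewer than $2|\mathcal S|-2$ weights.

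**Biased Rules.** Regularization makes the reported reward rate slightly wrong. The dichotomy tolerates a small bias, uniformly over rules.

**Proposition 1.** *Let $\Theta'\subset\Theta$ be compact and let $\epsilon>0$. There is $\eta>0$ such that the following holds for every rule with $N<2K$ and every $\kappa$. If $|g(\kappa)-r_{\rm TD}|\le\eta$ on $E_\kappa$, then on $E_\kappa\cap\Theta'$ either $w$ varies by at most $\epsilon$ or the line spanned by $\tau$ varies by an angle of at most $\epsilon$.*

The proof, in Section A.4, uses compactness and gives no explicit $\eta$.

## 5. Differential Hybrid Evaluation

We now give an algorithm that meets the bound of Theorem 1. Fix $0\le i\le K$. Let the superscript $(1)$ denote the first $i$ features and $(2)$ the other $K-i$, and let $y_k^{(2)}\doteq[1,x_k^{(2)\top}]^\top$.

A density ratio makes the weighted mean of all of $\Delta_k$ vanish, so that no value weight is needed. We instead learn $K+1-i$ weighting functions, each of which makes only the weighted mean of $\Delta_k^{(1)}$ vanish. Weighting the TD error by these functions removes the first $i$ value weights from the problem.

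The resulting algorithm, *Differential Hybrid Evaluation* or *Diff-Hybrid($i$)*, maintains $\Gamma\in\mathbb R^{(K+1-i)\times i}$ and $u\doteq[\hat r,w^{(2)\top}]^\top$:
$$
\begin{aligned}
\phi_k&\doteq y_k^{(2)}+\Gamma_kx_k^{(1)},\\
\Gamma_{k+1}&\doteq\Gamma_k+\alpha_k\phi_k\Delta_k^{(1)\top},\\
u_{k+1}&\doteq u_k+\alpha_k\big(R_k-\hat r_k+\Delta_k^{(2)\top}w_k^{(2)}\big)\phi_k.
\end{aligned}\tag{5}
$$
It has $(i+1)(K+1-i)$ weights and reports $\hat r_k$. For $i=0$ it is the Diff-SGQ algorithm of Zhang et al. (2021). For $i=K$ it is a self-normalized density-ratio method.

Partition $A$ into blocks $A_{11},A_{12},A_{21},A_{22}$, where index 1 collects the first $i$ features and index 2 collects the constant and the other features. Partition $b$ in the same way.

**Assumption 5.1.** On $\Theta$, the matrices $A_{11}$ and $A_{22}-A_{21}A_{11}^{-1}A_{12}$ are Hurwitz.

**Theorem 3.** *Under Assumptions 2.3 and 5.1, for every $\theta\in\Theta$ the iterates (5) converge almost surely to a correct equilibrium $\kappa$, with*
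$$\hat r_k\to r_{\rm TD}(\theta),\qquad m_w(\kappa)=i,\qquad m_\tau(\kappa)=K-i.$$
*Assumption 5.1 holds for an open set $\Theta$ that contains every on-policy instance.*

The proof is in Section A.5. The following example shows what the algorithm leaves undetermined.

**Example 1** (The reward rate without values or ratios). Let $\mathcal S=\{0,1,2\}$ and $\mathcal R=\{-1,1\}$, let the features be the indicators of states 1 and 2, and let $d_\mu$ be uniform. States 0 and 2 move to a uniformly random state. State 1 moves according to $(\frac13+\epsilon,\frac13,\frac13-\epsilon)$, where $|\epsilon|<\frac13$. The mean rewards are $(-c,2c,-c)$, where $|c|<\frac12$. Then, with $q_\pi$ given up to a constant,
$$r_\pi=0,\qquad q_\pi=(0,3c,0),\qquad d_\pi/d_\mu=(1+\epsilon,1,1-\epsilon).$$
For all $c$ and $\epsilon$, Diff-Hybrid(1) has the same equilibrium, $\Gamma=[0,\frac12]^\top$ and $u=0$. Its four weights determine $r_\pi$ but neither function. By Theorem 2, three weights cannot do this.

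**Far From On-Policy Data.** Assumption 5.1 can be relaxed with the device of Sutton et al. (2008). Write each of the two recursions in (5) as $z\leftarrow z+\alpha_k(H_kz+h_k)$, and replace it by the simultaneous updates
$$\nu\leftarrow\nu+\alpha_k(H_kz+h_k-\nu),\qquad z\leftarrow z-\alpha_kH_k^\top\nu.$$
This doubles the number of weights. We show in Section A.5 that the conclusions of Theorem 3 then hold whenever $A$ and $A_{11}$ are invertible on $\Theta$.

**The Remaining Range.** Theorem 3 attains $N_K(i)$ for $i\le K/2$. The rest of the bound is also exact.

**Theorem 4.** *Let $N_K(i)<\infty$, let $\theta_0\in\Theta$, and let Assumption 2.3 hold. There are a neighborhood $\Theta_0$ of $\theta_0$ and a rule with $N_K(i)$ weights that, on every instance in $\Theta_0$, converges almost surely to a correct equilibrium with $m_w\ge i$ and $m_\tau\ge i$.*

The proof is in Section A.6. Unlike Diff-Hybrid, this rule is tailored to $\theta_0$. Its purpose is to show that Theorem 1 cannot be improved.

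## 6. Related Work and Discussion

The relation between values and density ratios has been studied through minimax objectives (Uehara et al., 2020; Jiang & Huang, 2020) and doubly robust estimators (Tang et al., 2020). Those works show how either function can be used for evaluation. We are not aware of an earlier result showing that one of them must be learned.

The observation that an estimating equation cuts out a linear set of distributions is basic in property elicitation (Osband, 1985; Frongillo & Kash, 2021), where $f$ would be called an identification function. That literature bounds the number of parameters needed to obtain a statistic. We also ask what else those parameters reveal.

Spaces of singular matrices are a classical subject. The matrix statement behind the case $i=0$ of Theorem 1 is due to Dieudonné (1949) and Flanders (1962), and the one behind $i=1$ is due to Atkinson & Lloyd (1980). The identities (6) in our proof are the Flanders–Atkinson lemma (Flanders, 1962; Atkinson, 1983). The classification of de Seguins Pazzis (2016) reaches codimension about $3K$. Our Lemma 2 does not classify the spaces, but it gives a sharp bound at every codimension, and we have not found it in the literature. Its extremal examples combine two standard constructions, zero blocks and odd skew-symmetric blocks (see Eisenbud & Harris, 1988).

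Diff-Hybrid combines the instrumental-variable view of TD (Bradtke & Barto, 1996) with the elimination of nuisance coefficients in regression (Frisch & Waugh, 1933).

Our model has two limits. First, it allows one sample per update. Diff-GQ2 uses two, as do the methods of Yao (2023) and Qian & Zhang (2025). Their equilibrium conditions are quadratic in $\theta$, and we do not know whether a dichotomy holds for them. Second, Assumption 2.2 lets $P_\pi$ vary freely. This fits general-purpose algorithms that see only features and rewards. A rule that knows $\pi$ and knows which pairs share a state can exploit that structure, for example by estimating the behavior policy and then learning only state values.

## 7. Conclusion

In this paper, we asked whether the reward rate can be computed off-policy without learning the differential value function or the density ratio. For one-sample rules with fewer than $2K$ weights it cannot, and with $O(K)$ weights only a bounded number of dimensions of one function can be spared. We determined the exact trade-off and gave convergent rules that attain it. Within this model, the division into value-based and density-ratio-based methods is a consequence of using few weights.

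## A. Proofs

We begin with the convergence result used in Sections A.5 and A.6.

**Theorem 5** (Robbins & Siegmund, 1971). *Let $V_k,a_k,c_k$ be nonnegative and adapted to a filtration $\{\mathcal F_k\}$. Suppose that, almost surely, $\sum_ka_k<\infty$ and*
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-c_k+a_k(1+V_k).$$
*Then, almost surely, $V_k$ converges to a finite limit and $\sum_kc_k<\infty$.*

We also need some terminology. A *singular space* is a linear space $\mathcal M$ of singular real $(K+1)\times(K+1)$ matrices that contains a matrix of rank $K$. For $M\in\mathcal M$ of rank $K$, let $v_M$ and $\tau_M$ span its right and left kernels. Define
$$m(\mathcal M)\doteq\max_M\dim(\mathcal Mv_M),\qquad m'(\mathcal M)\doteq\max_M\dim(\mathcal M^\top\tau_M),$$
where $\mathcal Mv\doteq\{Hv:H\in\mathcal M\}$. These numbers do not change when $\mathcal M$ is multiplied on either side by an invertible matrix.

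The adjugate of such an $M$ is a nonzero multiple of $v_M\tau_M^\top$. Hence both dimensions are ranks of matrices whose entries are polynomials in $M$, and both maxima are attained outside a proper algebraic subset of $\mathcal M$.

### A.1. Proof of Theorem 1

Let $\mathcal V$ be the vector space of signed measures on $\mathcal S\times\mathcal R\times\mathcal S$. We extend expectations linearly to $\mathcal V$ and set
$$L_\kappa\doteq\{\theta\in\mathcal V:\mathbb E_\theta[f(\kappa,Z_k)]=0\}.$$
This subspace has codimension at most $N$, and $E_\kappa=L_\kappa\cap\Theta$. We use two facts about the matrix (4).

**Fact 1.** *For every $\rho$, the linear map $M_\rho:\mathcal V\to\mathbb R^{(K+1)\times(K+1)}$ is onto.*

Differences of point masses that differ only in the reward give multiples of $y(s)e_1^\top$. Differences only in the next state give $y(s)[0,(x(s')-x(s''))^\top]$. By Assumption 2.1, these matrices span the whole space.

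**Fact 2.** *For $\theta\in\Theta$, $M_\rho(\theta)$ is singular if and only if $\rho=r_{\rm TD}(\theta)$. It then has rank $K$, and its right and left kernels are spanned by $v(\theta)\doteq[1,w(\theta)^\top]^\top$ and $\tau(\theta)$.*

The last $K$ columns of $M_\rho(\theta)$ are those of $A$ and are independent. So any nonzero kernel vector can be scaled to the form $[1,w^\top]^\top$. The identity $M_\rho(\theta)[1,w^\top]^\top=A[\rho,w^\top]^\top+b$ gives the singularity criterion and the right kernel. By (2), the vectors orthogonal to the last $K$ columns are the multiples of $\tau(\theta)$, which gives the left kernel.

**Lemma 1.** *Let $\kappa$ be a correct equilibrium and $\rho=g(\kappa)$. Then $\mathcal M\doteq M_\rho(L_\kappa)$ is a singular space of codimension at most $N$, $r_{\rm TD}=\rho$ on all of $E_\kappa$, and*
$$m_w(\kappa)=m(\mathcal M),\qquad m_\tau(\kappa)=m'(\mathcal M).$$

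*Proof.* Fact 1 gives the codimension. The positive multiples of a relatively open subset of $E_\kappa$ form an open subset of $L_\kappa$. By correctness and Fact 2, the polynomial $\det M_\rho$ vanishes on a nonempty set of this kind, and hence on all of $L_\kappa$. By Fact 2 again, $r_{\rm TD}=\rho$ on $E_\kappa$ and $\mathcal M$ is a singular space.

Extend $w$ and $\hat\tau\doteq\tau/\|\tau\|$ to positive multiples of instances by scale invariance. This does not change the ranks of their derivatives. Differentiating $M_\rho(\theta)v(\theta)=0$ in a direction $\dot\theta\in L_\kappa$ gives
$$M_\rho(\theta)[0,\dot w^\top]^\top=-M_\rho(\dot\theta)v(\theta).$$
The left side is an injective function of $\dot w$, so the derivative of $w$ has rank $\dim(\mathcal Mv(\theta))$. Similarly, the derivative of $\hat\tau$ takes values in $\hat\tau^\perp$, on which $M_\rho(\theta)^\top$ is injective. It therefore has rank $\dim(\mathcal M^\top\tau(\theta))$.

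The positive multiples of $M_\rho(E_\kappa)$ form a nonempty open subset of $\mathcal M$. They thus include a matrix attaining both maxima. ∎

The next lemma is the main step.

**Lemma 2.** *Let $\mathcal M$ be a singular space, $m=m(\mathcal M)$, and $m'=m'(\mathcal M)$. There is an even integer $e$ with $0\le e\le m$ such that*
$$m'\le K-m+e\qquad\text{and}\qquad\operatorname{codim}\mathcal M\ge\Psi(m,K-m+e).$$

*Proof.* Choose $M_0\in\mathcal M$ of rank $K$ attaining both maxima, and change bases so that $M_0=\operatorname{diag}(0,I_K)$. Write each $H\in\mathcal M$ as
$$H=\begin{bmatrix}c&p^\top\\ q&Q_H\end{bmatrix}.$$
For small $t$, the matrix $M_0+tH$ is singular and its lower right block is invertible. Its Schur complement $tc-t^2p^\top(I+tQ_H)^{-1}q$ is therefore zero. The first three Taylor coefficients give
$$c=0,\qquad p^\top q=0,\qquad p^\top Q_Hq=0. \tag{6}$$

Let $U$ be the space of pairs $(p,q)$ that occur in $\mathcal M$, and let $U_p$ and $U_q$ be its two projections. Both kernels of $M_0$ are spanned by $e_1$, so $\dim U_q=m$ and $\dim U_p=m'$. Let
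$$\mathcal Q\doteq\{Q:\operatorname{diag}(0,Q)\in\mathcal M\}.$$
Then $\dim\mathcal M=\dim U+\dim\mathcal Q$. We bound the two terms in three steps.

*Step 1: the space $U$.* Polarizing $p^\top q=0$ gives
$$p^\top\tilde q+\tilde p^\top q=0\quad\text{for all }(p,q),(\tilde p,\tilde q)\in U. \tag{7}$$
In particular, $(p,0)\in U$ implies $p\perp U_q$. Hence $\dim U\le m+(K-m)=K$.

It also follows that, for $(p,q)\in U$, the orthogonal projection of $p$ onto $U_q$ depends only on $q$. Write it as $Jq$. By (7), the linear map $J:U_q\to U_q$ is skew-symmetric, so its rank $e\le m$ is even. Since $U_p\subset U_q^\perp+JU_q$, we have $m'\le K-m+e$.

*Step 2: every $Q\in\mathcal Q$ maps $U_q$ into itself.* Fix $q\in U_q$ and some $H\in\mathcal M$ with lower left block $q$. For small $t$, the matrix $M_0+tH$ has rank $K$ and kernel vector
$$v_t=\begin{bmatrix}1\\-t(I+tQ_H)^{-1}q\end{bmatrix}.$$
Choose $H_1,\dots,H_m\in\mathcal M$ whose lower left blocks $q_1,\dots,q_m$ form a basis of $U_q$. For small $t\ne0$, the $m+1$ vectors
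$$H_1v_t,\ \dots,\ H_mv_t,\ -t^{-1}\operatorname{diag}(0,Q)v_t$$
lie in $\mathcal Mv_t$, which has dimension at most $m$. They are thus linearly dependent. Dependence is preserved as $t\to0$, so $q_1,\dots,q_m,Qq$ are dependent. Hence $Qq\in U_q$.

This imposes $m(K-m)$ independent linear conditions on $Q$. They place no restriction on the induced map $Q':U_q\to U_q$.

*Step 3: conditions on $Q'$.* Apply the last identity in (6) to $H$ and to $H+\operatorname{diag}(0,Q)$, and subtract. This gives $p^\top Qq=0$ for all $(p,q)\in U$ and $Q\in\mathcal Q$. By Step 2, it can be rewritten as $(Jq)^\top Q'q=0$ for all $q\in U_q$. So $J^\top Q'$ is skew-symmetric.

Take an orthonormal basis of $U_q$ in which $J=\operatorname{diag}(J_0,0)$, with $J_0$ invertible of size $e$. In this basis,
$$J^\top Q'=\begin{bmatrix}J_0^\top Q'_{11}&J_0^\top Q'_{12}\\0&0\end{bmatrix}.$$
This matrix is skew-symmetric exactly when $Q'_{12}=0$ and $J_0^\top Q'_{11}$ is skew-symmetric. These are
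$$e(m-e)+\frac{e(e+1)}2=me-\binom e2$$
independent conditions.

Combining the three steps,
$$
\begin{aligned}
\operatorname{codim}\mathcal M&=(2K+1-\dim U)+(K^2-\dim\mathcal Q)\\
&\ge K+1+m(K-m)+me-\binom e2=\Psi(m,K-m+e).
\end{aligned}
$$
∎

*Proof of Theorem 1.* Apply Lemmas 1 and 2, and put $\hat m\doteq K-m+e$. Then $i\le m,\hat m\le K$, the number $m+\hat m-K=e$ is even and nonnegative, and $N\ge\Psi(m,\hat m)$.

The function $\Psi$ is symmetric, and $\Psi(a+1,a')-\Psi(a,a')=K-a\ge0$. So $\Psi$ is nondecreasing in each argument on its domain. There are three cases.

- Suppose $i\le K/2$. Decrease $m$ and $\hat m$, keeping both at least $i$, until their sum is $K$. Their product is then at least $i(K-i)$, so $N\ge K+1+i(K-i)=N_K(i)$.
- Suppose $i>K/2$ and $K$ is even. Monotonicity gives $N\ge\Psi(i,i)$.
- Suppose $i>K/2$ and $K$ is odd. Then $m+\hat m$ is odd, so one of the two is at least $i+1$. This is impossible if $i=K$, and otherwise gives $N\ge\Psi(i,i+1)$. ∎

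### A.2. Proof of Corollary 1

By Theorem 1, $m_w(\kappa)<i$ or $m_\tau(\kappa)<i$. Suppose the first holds, and let $\mathcal M$ be as in Lemma 1.

Let $v_1,\dots,v_h$ be linearly independent vectors of the form $v(\theta)$ with $\theta\in E_\kappa$. The map $M\mapsto(Mv_1,\dots,Mv_h)$ sends the space of all matrices onto $(\mathbb R^{K+1})^h$. It sends $\mathcal M$ into $\mathcal Mv_1\times\dots\times\mathcal Mv_h$, each of whose factors has dimension less than $i$. Therefore
$$h(K+1-i)\le\operatorname{codim}\mathcal M\le N<(i+1)(K+1-i),$$
so $h\le i$. The vectors $[1,w(\theta)^\top]^\top$ thus span at most $i$ dimensions, which is the first alternative.

If $m_\tau(\kappa)<i$, the same argument applied to $\mathcal M^\top$ and the vectors $\tau(\theta)$ gives the second alternative. ∎

### A.3. Proof of Theorem 2

Corollary 1 with $i=1$ shows that every correct equilibrium has at least one of the two types.

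Let $\theta\in E_\kappa$ and $\rho=g(\kappa)$. Since $E_\kappa$ spans $L_\kappa$, a value-based $\kappa$ satisfies $M_\rho(L_\kappa)v(\theta)=0$, and a ratio-based $\kappa$ satisfies $\tau(\theta)^\top M_\rho(L_\kappa)=0$. For nonzero $v$ and $\tau$, the equations $Mv=0$ and $\tau^\top M=0$ impose $2K+1$ independent conditions on $M$. By Fact 1, every subspace $L\subset\mathcal V$ therefore satisfies
$$M_\rho(L)v=0\ \text{ and }\ \tau^\top M_\rho(L)=0\quad\Longrightarrow\quad\operatorname{codim}L\ge2K+1. \tag{8}$$
So no correct equilibrium has both types.

Now let $\theta_j\to\theta$ in $\Theta$, with every $\kappa(\theta_j)$ value-based. Along a subsequence, the spaces $L_{\kappa(\theta_j)}$ have a common dimension and converge in the Grassmannian to a space $L$ of codimension at most $N$. Continuity of $f$ and of $\kappa(\cdot)$ gives $L\subset L_{\kappa(\theta)}$. Continuity of $r_{\rm TD}$ and $v$ gives $M_\rho(L)v(\theta)=0$ for $\rho=r_{\rm TD}(\theta)$.

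If $\kappa(\theta)$ were ratio-based, $L$ would contradict (8). So the instances with value-based $\kappa(\theta)$ form a closed subset of $\Theta$. The same argument applies to the other type. These two closed sets partition the connected set $\Theta$, so one of them is empty. ∎

### A.4. Proof of Proposition 1

Suppose the claim fails. Then there are subspaces $L_j$ of codimension less than $2K$ and numbers $\rho_j$ with $|\rho_j-r_{\rm TD}|\le1/j$ on $L_j\cap\Theta$. Moreover, each $L_j\cap\Theta'$ contains a pair of instances whose $w$ differ by more than $\epsilon$, and a pair whose lines $\mathbb R\tau$ differ by more than $\epsilon$.

Pass to a subsequence along which $L_j\to L$, $\rho_j\to\rho$, and all four instances converge. Their limits lie in $L\cap\Theta'$, so neither $w$ nor $\mathbb R\tau$ is constant on $L\cap\Theta$.

Any $\theta\in L\cap\Theta$ is the limit of its orthogonal projections onto $L_j$, rescaled to total mass one. These lie in $\Theta$ for large $j$, so $r_{\rm TD}(\theta)=\rho$.

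The proofs of Lemma 1, Theorem 1, and Corollary 1 use $\kappa$ only through the subspace $L_\kappa$ and the number $g(\kappa)$. Applied to $L$ and $\rho$ with $i=1$, they show that $w$ or $\mathbb R\tau$ is constant on $L\cap\Theta$. This is a contradiction. ∎

### A.5. Proof of Theorem 3

**Lemma 3.** *Consider the recursions*
$$
\begin{aligned}
\xi_{k+1}&=\xi_k+\alpha_k\big(G(Z_k)\xi_k+h(Z_k)\big),\\
\zeta_{k+1}&=\zeta_k+\alpha_k\big(G'(\xi_k,Z_k)\zeta_k+h'(\xi_k,Z_k)\big),
\end{aligned}
$$
*where $G'$ and $h'$ are affine in $\xi$. Suppose that $\bar G\doteq\mathbb E[G(Z_k)]$ is Hurwitz, and let $\xi^*\doteq-\bar G^{-1}\mathbb E[h(Z_k)]$. Suppose also that $\bar G'\doteq\mathbb E[G'(\xi^*,Z_k)]$ is Hurwitz, and let $\zeta^*\doteq-(\bar G')^{-1}\mathbb E[h'(\xi^*,Z_k)]$. Under Assumption 2.3, $(\xi_k,\zeta_k)\to(\xi^*,\zeta^*)$ almost surely.*

*Proof.* Let $\mathcal F_k$ be generated by $Z_0,\dots,Z_{k-1}$, and let $C$ denote a constant that may change from line to line. Put $\tilde\xi_k=\xi_k-\xi^*$ and $V_k=\tilde\xi_k^\top W\tilde\xi_k$, where $W\succ0$ solves $\bar G^\top W+W\bar G=-I$. Since $Z_k$ takes finitely many values,
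$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-\alpha_k\|\tilde\xi_k\|^2+C\alpha_k^2(1+V_k).$$
By Theorem 5, $V_k$ converges and $\sum_k\alpha_k\|\tilde\xi_k\|^2<\infty$. As $\sum_k\alpha_k=\infty$, the limit is zero.

Define $\tilde\zeta_k$ and $V_k'$ in the same way from $\bar G'$. The conditional mean direction of the second recursion is $\bar G'\tilde\zeta_k$ plus an error of norm at most $C\|\tilde\xi_k\|(1+\|\tilde\zeta_k\|)$. Young's inequality gives
$$\mathbb E[V'_{k+1}\mid\mathcal F_k]\le V_k'-\tfrac12\alpha_k\|\tilde\zeta_k\|^2+a_k(1+V_k'),$$
where $a_k=C\alpha_k\|\tilde\xi_k\|^2+C\alpha_k^2(1+\|\tilde\xi_k\|^2)$. The first part shows that $\sum_ka_k<\infty$ almost surely. A second application of Theorem 5 gives $\tilde\zeta_k\to0$. ∎

*Convergence.* The mean directions of (5) are
$$A_{21}+\Gamma A_{11}\qquad\text{and}\qquad(A_{22}+\Gamma A_{12})u+b_2+\Gamma b_1.$$
The first vanishes at $\Gamma^*=-A_{21}A_{11}^{-1}$, where $A_{22}+\Gamma^*A_{12}=A_{22}-A_{21}A_{11}^{-1}A_{12}$. So Lemma 3 applies under Assumption 5.1, and the iterates converge to an equilibrium $\kappa=(\Gamma,\hat r,w^{(2)})$.

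*What is learned.* Let $\Phi$ be the matrix of the map $y\mapsto y^{(2)}+\Gamma x^{(1)}$, which has rank $K+1-i$. Let $T\subset\mathbb R^{K+1}$ be spanned by $[1,0^\top,w^{(2)\top}]^\top$ and the coordinate vectors of the first $i$ features, so that $\dim T=i+1$. The equilibrium equations say exactly that $M_{\hat r}(\theta)$ maps $T$ into $\ker\Phi$. By Fact 1,
$$\mathcal M\doteq M_{\hat r}(L_\kappa)=\{M:MT\subset\ker\Phi\}.$$
Since $\dim\ker\Phi=i$, every $M\in\mathcal M$ has a nonzero kernel vector in $T$. By Fact 2, $\hat r=r_{\rm TD}$ on $E_\kappa$, so $\kappa$ is correct. For nonzero $v\in T$ we have $\mathcal Mv=\ker\Phi$, and Lemma 1 gives $m_w=i$.

Likewise, $\mathcal M^\top$ consists of all matrices that map $(\ker\Phi)^\perp$, of dimension $K+1-i$, into $T^\perp$, of dimension $K-i$. The same reasoning gives $m_\tau=K-i$.

*On-policy instances.* If $d_\mu=d_\pi$, then $\mathbb E[\Delta_k]=0$. Also, $B\doteq\mathbb E[x_k\Delta_k^\top]$ satisfies
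$$z^\top Bz=-\tfrac12\mathbb E[(\Delta_k^\top z)^2]<0\quad\text{for }z\ne0.$$
This property passes to $B_{11}=A_{11}$. Taking $z^{(1)}=-B_{11}^{-1}B_{12}z^{(2)}$ shows that it also passes to $B_{22}-B_{21}B_{11}^{-1}B_{12}$. Both matrices are therefore Hurwitz.

The second matrix in Assumption 5.1 is block lower triangular, with diagonal blocks $-1$ and $B_{22}-B_{21}B_{11}^{-1}B_{12}$. So it is Hurwitz too. Both Hurwitz conditions are open in $\theta$, and together they imply that $A$ is invertible.

*The variant with twice as many weights.* If $A$ and $A_{11}$ are invertible, so are the two matrices in Assumption 5.1. For invertible $H$, consider
$$\begin{bmatrix}-I&H\\-H^\top&0\end{bmatrix}.$$
Its eigenvalues solve $\lambda^2+\lambda+\sigma^2=0$, where $\sigma>0$ ranges over the singular values of $H$. So it is Hurwitz, and Lemma 3 applies. The limit has $\nu=0$ in both recursions. At such a point the equilibrium equations reduce to those of (5), so $L_\kappa$ is unchanged. ∎

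### A.6. Proof of Theorem 4

*An extremal space.* Let $(m,m')$ be the pair with $N_K(i)=\Psi(m,m')$ in the definition of $N_K(i)$. Then $m,m'\ge i$, and $e\doteq m+m'-K$ is even and nonnegative. Put $n_1=K-m'$ and $n_3=K-m$.

Let $\mathcal M^*$ consist of the block upper triangular matrices with diagonal blocks of sizes $n_1$, $e+1$, and $n_3$, whose middle diagonal block is skew-symmetric. That block has odd size, so every matrix in $\mathcal M^*$ is singular. Using $m=n_1+e$ and $m'=n_3+e$, we find
$$\operatorname{codim}\mathcal M^*=(n_1+n_3)(e+1)+n_1n_3+\frac{(e+1)(e+2)}2=\Psi(m,m').$$
Call this number $N$.

Let $M^*=\operatorname{diag}(I,J,I)$, where $J$ is skew-symmetric of rank $e$ with kernel vector $z$. Both kernels of $M^*$ are spanned by $v=(0,z,0)$. We have
$$\mathcal M^*v=\mathbb R^{n_1}\times z^\perp\times\{0\},\qquad\mathcal M^{*\top}v=\{0\}\times z^\perp\times\mathbb R^{n_3}.$$
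Hence $m(\mathcal M^*)\ge m\ge i$ and $m'(\mathcal M^*)\ge m'\ge i$.

*A rule that realizes it.* Let $\rho_0=r_{\rm TD}(\theta_0)$ and $M=M_{\rho_0}(\theta_0)$. Since $M$ has rank $K$, there are invertible $G_0$ and $H_0$ with $G_0MH_0=M^*$.

The map $(\rho,G,H)\mapsto GM_\rho(\theta_0)H$ has a surjective derivative at $(\rho_0,G_0,H_0)$. Indeed, the matrices $\dot GM+M\dot H$ fill the hyperplane $\{B:\tau(\theta_0)^\top Bv(\theta_0)=0\}$. The derivative of $M_\rho(\theta_0)$ in $\rho$ is $-\mathbb E[y_k]e_1^\top$. It lies outside this hyperplane, because $\tau^\top\mathbb E[y_k]=e_1^\top v=1$.

Let $\Pi$ be a linear map onto $\mathbb R^N$ with kernel $\mathcal M^*$. By surjectivity, we can choose an affine map $\kappa\mapsto(\rho_\kappa,G_\kappa,H_\kappa)$ on $\mathbb R^N$, equal to $(\rho_0,G_0,H_0)$ at $\kappa=0$, such that
$$F(\kappa,\theta)\doteq\Pi\big(G_\kappa M_{\rho_\kappa}(\theta)H_\kappa\big)$$
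satisfies $F(0,\theta_0)=0$ and $\partial_\kappa F(0,\theta_0)=-I$.

By continuity, there are a closed ball $\mathcal B$ around $0$ and a neighborhood $\Theta_0\subset\Theta$ of $\theta_0$ with two properties. First, $G_\kappa$ and $H_\kappa$ are invertible on $\mathcal B$. Second, for every $\theta\in\Theta_0$, the map $T_\theta(\kappa)\doteq\kappa+F(\kappa,\theta)$ is a $\frac12$-Lipschitz map of $\mathcal B$ into itself.

Let $\bar\kappa$ be the Euclidean projection of $\kappa$ onto $\mathcal B$, and define
$$f(\kappa,Z_k)\doteq\bar\kappa-\kappa+\Pi\big(G_{\bar\kappa}\,y_k[R_k-\rho_{\bar\kappa},\Delta_k^\top]\,H_{\bar\kappa}\big),\qquad g(\kappa)\doteq\rho_\kappa.$$
The mean direction is $T_\theta(\bar\kappa)-\kappa$. Since $\kappa\mapsto T_\theta(\bar\kappa)$ is a contraction into $\mathcal B$, there is a unique equilibrium $\kappa^*\in\mathcal B$, and
$$(\kappa-\kappa^*)^\top\big(T_\theta(\bar\kappa)-\kappa\big)\le-\tfrac12\|\kappa-\kappa^*\|^2.$$
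Also $\|f\|\le C(1+\|\kappa\|)$ for some constant $C$. Theorem 5 with $V_k=\|\kappa_k-\kappa^*\|^2$ now gives $\kappa_k\to\kappa^*$ almost surely.

At $\kappa^*$, the equilibrium equations say that $G_{\kappa^*}M_{\rho_{\kappa^*}}(\theta)H_{\kappa^*}\in\mathcal M^*$. Every matrix in $\mathcal M^*$ is singular, so $\kappa^*$ is correct by Fact 2. By Fact 1,
$$M_{\rho_{\kappa^*}}(L_{\kappa^*})=G_{\kappa^*}^{-1}\mathcal M^*H_{\kappa^*}^{-1}.$$
Lemma 1 then gives $m_w(\kappa^*)\ge i$ and $m_\tau(\kappa^*)\ge i$. ∎
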